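# Network Flows and Two-Level Programs with Few Nonlinear Arcs: NP-Hardness and a Polynomial Planar Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the minimum cost flow problem is NP-hard when one arc has cost $-\xi^2$ and all other costs are linear. This settles the complexity of concave cost flow with a fixed number of nonlinear arcs. The result holds on planar networks of pathwidth three. It extends to every fixed concave cost that is efficiently computable, $C^3$ and nonlinear on some interval, and to max-min programs of rank one with a flow problem at each level. In contrast, on planar networks of bounded pathwidth and bounded outerplanarity, the concave problem and the corresponding linear two-level program are polynomially solvable for every fixed number of nonlinear or leader-controlled arcs. For the minors of any family of 3-connected planar graphs of bounded pathwidth, one of these two outcomes always occurs.

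**Key words.** Concave cost network flow, linear two-level program, low rank, NP-hardness, parametric flow, planar graph.

## 1. Introduction

Many global optimization problems are nonconvex in only a few directions. Tuy, Migdalas and Värbrand [21, 22] showed that a linear two-level program is of this kind when the leader acts on the follower through a matrix of low rank. In [22] they reduced it to quasiconcave minimization in dimension one more than that rank, and generated the constraints of the reduced problem as needed. The question behind this approach is when low dimension leads to a polynomial algorithm.

For general linear constraints it does not, unless P = NP. Pardalos and Vavasis [15] proved that quadratic programming with one negative eigenvalue is NP-hard. Sugishita and Carvalho [19], and independently Ketkov and Prokopyev [11], proved the same for two-level programs with one leader variable.

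On networks the approach has been more successful. Guisewite and Pardalos [9] and Klinz and Tuy [12] gave polynomial algorithms for uncapacitated networks with one source and one concave arc. Tuy, Ghannadan, Migdalas and Värbrand [20] extended this to any fixed numbers of sources and concave arcs. Other polynomial cases restrict the positions of sources and sinks in a planar network or grid, together with the capacities; see Erickson, Monma and Veinott [6] and Ahmed *et al.* [1]. When only the number of nonlinear arcs is fixed, Del Pia [3] gave an approximation scheme for quadratic costs and recorded the exact complexity as unknown.

Zadeh [23] showed that the minimum cost, as a function of the amount shipped, can have exponentially many breakpoints. Disser and Skutella [4] compared two slightly different networks of his type to prove that it is NP-hard to decide whether a parametric optimal flow ever uses a given arc. Our reduction borrows their idea of comparing two networks. A concave arc, however, interacts with the rest of the network only through its optimal cost. We must therefore make that cost touch a parabola on a prescribed set of exponential size.

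Consider a connected network with rational supplies, finite bounds $l_e<u_e$ and costs $c_e$. Let $X\neq\emptyset$ be its flow polytope and let $R$ be a set of $p$ arcs. For a concave function $g$, the first problem is

$$\textbf{[CF]}\qquad \min\{c^Tx+g(x_R):x\in X\}.$$

The second is the two-level program in which the leader determines the flow on $R$:

$$\begin{aligned}\textbf{[TL]}\qquad \min_{z,x}\quad&c_1^Tz+d_1^Tx\\ \text{s.t.}\quad&A_1z+B_1x\le g_1,\\ &x\text{ solves }\min\{c^Tx':x'\in X,\ x'_R=A_2z\}.\end{aligned}$$

The dimension of $z$ is arbitrary, and $A_2$ has rank at most $p$. The case $d_1=-c$, $B_1=0$ is a max-min problem in the sense of Falk [7].

Parallel arcs are allowed. Planarity, pathwidth and minors of a network refer to its underlying simple graph. A graph is *$d$-outerplanar* if it has a plane drawing that is exhausted by deleting the nodes of the outer face $d$ times [2]. The *bridge chain* $Z_k$ has nodes $s_i,t_i$ for $0\le i\le k$, with each of $s_i,t_i$ adjacent to both $s_{i-1}$ and $t_{i-1}$. It arises by repeatedly inserting a Wheatstone bridge in place of the middle edge of another, and omitting the last middle edge. It is planar and has pathwidth at most three.

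In the present paper we prove that (**CF**), with $g(\xi)=-\xi^2$, and (**TL**) are NP-hard for $p=1$ on minors of bridge chains. Under the Exponential Time Hypothesis, the exponent in the result of [20] must grow at least linearly with the number of sources, even for one concave arc.

We then prove that both problems are polynomially solvable for every fixed $p$ on planar networks of bounded pathwidth and bounded outerplanarity. This includes grids with a fixed number of rows, with arbitrary supplies and capacities. For the minors of a family of 3-connected planar graphs of bounded pathwidth, bridge chains are the only obstruction.

## 2. The Equivalent Problem in Dimension $p+1$

Define

$$\varphi(\xi)=\min\{c^Tx:x\in X,\ x_R=\xi\},\qquad Q=\{(\xi,\eta):\eta\ge\varphi(\xi)\},$$

where $\min\emptyset=+\infty$. The polyhedron $Q$ is the sum of a projection of $X$ and the upward ray.

**PROPOSITION 1.** *Choose, for each vertex of $Q$, a flow that projects to it. For every concave $g$, one of these flows solves* (**CF**). *If $\varphi=\max_{i\le N}\ell_i$ on its domain, with $\ell_i$ affine, then* (**TL**) *reduces to $N$ linear programs.*

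*Proof.* The function $\eta+g(\xi)$ is concave and increasing in $\eta$, so it attains its minimum over $Q$ at a vertex. A flow $x\in X$ with $x_R=A_2z$ is optimal for the follower exactly when $c^Tx\le\ell_i(x_R)$ for some $i$. □

If $p=1$ and the supplies and bounds are integers, the vertices of $X$ are integral. Then $\varphi$ is linear between consecutive integers of its domain.

## 3. Basic Properties of Bridge Chains

A *gadget* is an acyclic network with zero lower bounds, integer capacities and nonnegative integer costs. It has an entry $s$, which no arc enters, and an exit $t$, which no arc leaves. Let $\varphi_H(\xi)$ be the minimum cost of sending $\xi$ units through a gadget $H$. We say that $H$ *traces* a finite set $S$ of nonnegative integers if

$$\varphi_H(\xi)\ge\xi^2\quad\text{for all real }\xi,\qquad\text{with equality exactly on }S.$$

**PROPOSITION 2.** *Let $H$ trace $S$ and put $\delta=\max S$. Let $B=\{0=b_0<\dots<b_n\}$, $n\ge1$, consist of even integers with $b_{i+1}-b_i\ge2\delta+2$. Adding two nodes and at most $6n+2$ arcs of even cost gives a gadget that traces $2B+S$.*

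*Proof.* Let $\alpha$ be the piecewise linear interpolant of $y^2$ on $B$, with domain $[0,b_n]$. The function

$$\beta_0(v)=\max_i\,(2b_iv-b_i^2)$$

has its breakpoints at the integers $\mu_i=(b_i+b_{i+1})/2$. Define $\beta$ on $[0,b_n+\delta]$ by replacing $\beta_0$ with its chord on every interval $[\mu_i-1,\mu_i+1]$.

Both $\alpha$ and $\beta$ are convex and vanish at zero. They have integer breakpoints and nonnegative even slopes. Hence they are the minimum costs of bundles of $n$ and at most $2n+1$ parallel arcs, respectively.

If $y=(1-\lambda)b_i+\lambda b_{i+1}$ with $0\le\lambda\le1$, then

$$\beta(v)\ge\beta_0(v)\ge(1-\lambda)(2b_iv-b_i^2)+\lambda(2b_{i+1}v-b_{i+1}^2)=2yv-\alpha(y).\tag{1}$$

For $0<\lambda<1$, the second inequality is tight only at $v=\mu_i$, where the first is strict. Thus equality throughout (1) requires $y\in B$. Conversely, equality holds if $y\in B$ and $y\le v\le y+\delta$.

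Add an entry $s^+$ and an exit $t^+$. Place bundles of cost $\beta$ on $(s^+,s)$ and $(t,t^+)$, and bundles of cost $\alpha$ on $(s,t^+)$ and $(s^+,t)$. Let the last two carry $y$ and $y'$, and let $H$ carry $z$. Then the first two carry $y+z$ and $y'+z$, and the total flow is $\xi=y+y'+z$. By (1), the cost is at least

$$2y(y+z)+2y'(y'+z)+z^2=\xi^2+(y-y')^2.$$

The cost $\xi^2$ can be attained exactly when $y=y'\in B$ and $z\in S$. □

The next gadget is a version of Zadeh's network [23].

**PROPOSITION 3.** *The set $\{0,1,\dots,2^N\}$ is traced by a gadget with $4N+1$ arcs.*

*Proof.* For $N=0$ take one arc of capacity and cost 1. Suppose that $H$ traces $\{0,\dots,\delta\}$. Use the preceding construction with four single arcs of capacity $\delta$, of unit cost $0$ in place of $\beta$ and $2\delta$ in place of $\alpha$. Since $y+y'+2z\le2\delta$, the cost is at least

$$2\delta(y+y')+z^2\ge(y+y'+z)^2.$$

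For an integer $\xi\le\delta$, equality is attained with $y=y'=0$. For an integer $\xi\in[\delta,2\delta]$, take $y=y'=\xi-\delta$ and $z=2\delta-\xi$. Between consecutive integers the minimum cost is linear, so it exceeds $\xi^2$. □

## 4. Hardness

**THEOREM 1.** *Problem* (**CF**) *is NP-hard for $p=1$ and $g(\xi)=-\xi^2$. This holds for acyclic networks that are minors of bridge chains and have one source, one sink, integer data and nonnegative linear costs.*

*Proof.* Let $U_i=\{0=u_{i0}<\dots<u_{in_i}\}$, $1\le i\le k$, be sets of even integers with $n_i\ge1$, and let $\tau>0$ be even. We ask whether

$$\tau\in U_1+\dots+U_k.\tag{2}$$

For $n_i=1$ this is Subset Sum with all numbers doubled.

Put $n=1+\max_i n_i$ and $K=10n$. Choose an even $M$ larger than both $\tau$ and $\sum_i\max U_i$, and set

$$B_i=\{jK^iM:0\le j\le n_i\},\qquad B_i'=\{jK^iM+u_{ij}:0\le j\le n_i\}.$$

One arc of capacity and cost $2\tau$ traces $\{0,2\tau\}$. Apply Proposition 2 to it with $B_1,\dots,B_k$ in turn, obtaining $H$. Two nodes without arcs trace $\{0\}$. Apply Proposition 2 to them with $B'_1,\dots,B'_k$, obtaining $H'$.

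These applications are valid. By induction, the largest number traced after step $i$ is at most $4nK^iM$. The gaps used in step $i$ are at least $K^iM\ge8nK^{i-1}M+2$.

The two gadgets trace

$$S=\Big\{2M\sum_i j_iK^i\Big\}+\{0,2\tau\},\qquad S'=\Big\{2M\sum_i j_iK^i+2\sum_i u_{ij_i}\Big\},$$

where $0\le j_i\le n_i$. Reducing modulo $2M$ shows that an element of $S'$ belongs to $S$ exactly when $\sum_i u_{ij_i}\in\{0,\tau\}$. The first alternative gives only the element $0$. Hence (2) holds exactly when $S\cap S'$ has a positive element.

Let $D=\max S$. Connect in series a source of supply $D$, an arc $r$ of capacity $D$, the gadget $H$ and the gadget $H'$. The exit of $H'$ is the sink. Add a bypass arc of capacity $D-1$ from the source to the sink. Give $r$ and the bypass linear cost zero, halve all other costs, and put $R=\{r\}$. Then (**CF**) minimizes

$$\Phi(\xi)=\tfrac12\big(\varphi_H(\xi)+\varphi_{H'}(\xi)\big)-\xi^2,\qquad 1\le\xi\le D.\tag{3}$$

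The minimum is attained at an integral flow. It is $0$ if (2) holds and at least $1$ otherwise.

The network has $4k+4$ nodes and $O(kn)$ arcs, and its data have polynomial length. Its graph is a minor of $Z_{2k+3}$: contract $s_0s_1$ and the path $t_{k+1}t_{k+2}t_{k+3}$, take $s_{k+2}$ as the source, and delete what is not needed. □

The parabola is not essential. The following theorem covers, for instance, $\sqrt\xi$ and $\log(1+\xi)$.

**THEOREM 2.** *Fix a concave function $g$ on $[0,\infty)$. Suppose that, on some open interval, $g$ is $C^3$, is not affine, and can be evaluated at rational points to $N$ binary places in time polynomial in $N$ and the length of the argument. Then deciding whether the value of* (**CF**) *is at most a given rational is NP-hard for $p=1$, on minors of bridge chains with rational data.*

*Proof.* Fix a rational $a>0$ in the interval with $g''(a)<0$. By enlarging $M$ in the preceding proof, we may assume that $D$ exceeds any constant depending on $g$. Put $\varepsilon=D^{-4}$.

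Compute $g(a+\varepsilon\xi)$ to within $\varepsilon^3$ at $\xi=0,1,2$, and let $\gamma_0+\gamma_1\xi-\gamma_2\xi^2$ interpolate the three results. Its coefficients differ from those of the quadratic Taylor polynomial by $O(\varepsilon^3)$. Therefore

$$\gamma_2=-\tfrac12g''(a)\varepsilon^2+O(\varepsilon^3).$$

On $[0,D]$, the interpolant differs from $g(a+\varepsilon\xi)$ by $O(\varepsilon^3D^3)=O(\varepsilon^2/D)$, which is less than $\gamma_2/3$.

Multiply all supplies and capacities by $\varepsilon$ and all unit costs by $\gamma_2/\varepsilon$. Give the bypass unit cost $\gamma_1/\varepsilon$. Add $a$ to the supply of the source and to the capacity of $r$, and place a demand $a$ at the head of $r$. When $r$ carries $a+\varepsilon\xi$, the least total cost is within $\gamma_2/3$ of

$$\gamma_0+\gamma_1D+\gamma_2\Phi(\xi).$$

The threshold $\gamma_0+\gamma_1D+\gamma_2/2$ thus decides (2). □

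**COROLLARY 1.** *Problem* (**TL**) *is NP-hard for $p=1$, $d_1=-c$ and $B_1=0$, even if the leader's constraints also describe a flow and both networks are minors of bridge chains.*

*Proof.* The leader chooses a flow in the network of Theorem 1 and pays its linear cost. The follower sends the amount carried by $r$ through the gadget $H''$ of Proposition 3, with $N=\lceil\log_2D\rceil$. A return arc of $H''$ serves as the follower's set $R$, so his graph is a minor of $Z_{N+2}$. The leader minimizes

$$\tfrac12(\varphi_H+\varphi_{H'})-\varphi_{H''}.$$

This function agrees with (3) at the integers and is linear between them. □

**COROLLARY 2.** *Under the Exponential Time Hypothesis there is $\kappa>0$ with the following property. For every sufficiently large fixed $h$, uncapacitated flow problems with at most $h$ sources, one arc of cost $-\xi^2$ and otherwise linear costs cannot be solved in time $O(L^{\kappa h})$, where $L$ is the input length.*

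*Proof.* In Theorem 1, replace each arc $e=(i,j)$ by a sink of demand $u_e$. Serve this sink from $i$ at the cost of $e$ and from $j$ at no cost, and add $u_e$ to the supply of $j$. This standard transformation removes the capacities and leaves at most $4k+4$ sources.

By the sparsification lemma [10] and the textbook reduction from 3-SAT, the hypothesis gives $\theta>0$ such that Subset Sum with $N$ items of $O(N)$ bits cannot be solved in time $O(2^{\theta N})$. Divide the items evenly into $k=\lfloor h/4\rfloor-1$ groups, and let $U_i$ contain the doubled subset sums of group $i$. The reduction takes time, and produces length, at most $2^{N/k}\operatorname{poly}(N)$. Since $h\le11k$, we may take $\kappa=\theta/12$. □

**REMARK.** The hardness is necessarily weak unless P = NP, because for integer data one may try every integer flow on $r$. Pathwidth three is also the smallest possible. In a graph without a $K_4$ minor, the rest of the block containing $r$ is series-parallel between the ends of $r$ [5]. Under series and parallel composition, the numbers of linear pieces at most add.

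## 5. Counting the Pieces of the Value Function

For the positive result we describe optimal flows by monotone curves, following Minty [13].

A *staircase* is a curve

$$\{(l,\eta):\eta\le c\}\cup\{(\xi,c):l\le\xi\le u\}\cup\{(u,\eta):\eta\ge c\},\qquad l<u,\tag{4}$$

or its image under exchange of the coordinates. Removing the two corners leaves three *pieces*, each horizontal or vertical. Either coordinate of a point on a piece identifies that piece. Any two points of a staircase satisfy

$$(\xi-\xi')(\eta-\eta')\ge0.\tag{5}$$

A *system* consists of a connected plane directed graph with arc set $E$, a set of arcs called *ports*, and a staircase for each other arc. Loops and parallel arcs are allowed. A *tension* is a vector of differences $\pi(\text{head})-\pi(\text{tail})$ of node potentials. Tensions are orthogonal to circulations.

A *solution* is a circulation $x$ together with a tension $y$ such that $(x_e,y_e)$ lies on a piece of its staircase for each non-port arc $e$. The list of these pieces is its *state*, and the non-port arcs are called horizontal or vertical accordingly. Passing to the planar dual and exchanging the coordinates gives a system with the same number of states.

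We use two measures of a system.

- Its *depth* from a set $A$ is the largest distance of a node or face from $A$ in the node-face incidence graph.
- Its *width* is at most $w$ if $E$ can be ordered so that $\lambda(U)\le w$ for every initial segment $U$. Here $\lambda(U)=\operatorname{rk}U+\operatorname{rk}(E\setminus U)-\operatorname{rk}E$, and $\operatorname{rk}U$ is the size of a maximal forest in $U$.

The function $\lambda$ is symmetric and submodular. It is invariant under duality and does not increase under deletion or contraction [14].

**THEOREM 3.** *For all $p,j,w,\rho$ there is $K$ with the following property. A system with $m$ arcs, at most $p$ ports, width at most $w$, and depth at most $\rho$ from a set of at most $j$ faces has at most $(m+2)^K$ states.*

The proof fixes the tensions around the $j$ faces and contracts their boundaries, which lowers the depth. Planarity limits how these tensions can vary together. Bounded width limits the number of values that each can take.

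### 5.1. PERTURBATION

Call a system *generic* if no nonempty signed sum of the ordinates of distinct horizontal pieces is zero, and the same holds for the abscissae of vertical pieces. In any state of a generic system, the horizontal arcs contain no cycle and the vertical arcs contain no nonempty cut.

**LEMMA 1.** *Every system can be made generic, on the same graph and with the same ports, without decreasing its number of states.*

*Proof.* Assign numbers $\gamma$ to the horizontal pieces so that no nonempty signed sum of them vanishes. Choose $\gamma>0$ on pieces unbounded to the right and $\gamma<0$ on pieces unbounded to the left. Raise each horizontal piece by $\varepsilon\gamma$, where $\varepsilon>0$ is small.

For each original state choose a solution $(x,y)$. Let $I_e$ be the set of abscissae of the staircase of $e$ at height $y_e$. Minimize $\sum\gamma_e\bar x_e$, summed over the horizontal arcs, among circulations that equal $x$ on the ports and satisfy $\bar x_e\in I_e$ elsewhere.

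This program is feasible and bounded, so it has a strictly complementary optimal pair [8]. That is, there are an optimal $\bar x$ and a tension $\bar y$ such that, on each horizontal arc, $\bar y_e-\gamma_e$ is negative, zero or positive according as $\bar x_e$ is the left end, an interior point or the right end of $I_e$. For small $\varepsilon$, the pair $(\bar x,y+\varepsilon\bar y)$ is a solution of the perturbed system.

Suppose that two original solutions, marked 1 and 2, lead to the same new state. Then $\bar x^2_e\in I^1_e$ for all non-port arcs. By (5),

$$(x^2_e-\bar x^2_e)(y^2_e-y^1_e)\ge0.$$

These products vanish on the ports and sum to zero, so they all vanish. Hence $x^2_e\in I^1_e$. By symmetry $x^1_e\in I^2_e$, and the original states coincide.

For small $\varepsilon$ the ordinates now have the required property. Applying the same operation to the dual system treats the abscissae. □

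### 5.2. SIGN CHANGES ALONG A FACE

**LEMMA 2.** *Take two solutions of a generic system with at most $p$ ports. List the differences of their tensions along the boundary walk of a face, changing the sign on arcs traversed backwards. The list has no subsequence of $d=4(2p+1)^3+2$ nonzero terms with alternating signs.*

*Proof.* Let $\pi$ be a potential for the difference of the tensions. Let $P$ consist of the ends of the ports and one arbitrary node.

From each node there is an undirected path to $P$ along which $\pi$ does not decrease. Suppose not, and let $U$ be the set reachable by such paths from a node where this fails. The cut of $U$ is nonempty and contains no port. On each of its arcs, $\pi$ is strictly larger at the end in $U$. By (5), each arc contributes a nonnegative amount to the difference of the inflows into $U$. These contributions sum to zero. Thus on every arc of the cut the flows agree while the tensions differ. All these arcs are vertical, contrary to genericity.

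Likewise, each node has a path to $P$ along which $\pi$ does not increase.

If the lemma fails, the boundary walk has positions $a_1,b_1,\dots,a_k,b_k$ in cyclic order, with $k>2|P|^3$ and

$$\pi(a_i)>\max\{\pi(b_{i-1}),\pi(b_i)\}.$$

Label $i$ by three nodes of $P$: one reached by ascending from $a_i$, one reached by descending from $b_{i-1}$, and one reached by descending from $b_i$. Three distinct indices $i,j,l$ have the same label, say with $\pi(a_i)\le\pi(a_j)\le\pi(a_l)$.

There is then a path from $a_j$ to $a_l$ on which $\pi\ge\pi(a_j)$. There are also paths from $b_i$ to $b_j$, and from $b_{i-1}$ to $b_{j-1}$, on which $\pi<\pi(a_j)$. The positions $a_j,a_l$ separate $b_{j-1}$ from $b_j$ on the walk, but do not separate $b_{i-1}$ from $b_i$. They therefore separate the ends of one of the two low paths. We have found disjoint paths whose ends alternate on a face, which is impossible in the plane. □

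### 5.3. REMOVING ONE LAYER

In a state of a generic system, call a non-port arc *tied* if its ends lie in the same component of the forest of horizontal arcs. The state determines the tension of each tied arc.

**LEMMA 3.** *Consider a generic system with $m$ arcs, at most $p$ ports, width at most $w$, and depth at most $\rho$ from a set $A$ of at most $j$ faces, where $\rho\ge2$. Let $\mathcal F$ be a set of states. Suppose that each arc takes at most $\nu$ tension values over the members of $\mathcal F$ in which it is tied. Then $\mathcal F$ splits into at most*

$$(3m+1)^{2pj}(m\nu+1)^{jd}\tag{6}$$

*classes, with $d$ as in Lemma 2. Each class injects into the states of a system with at most $m$ arcs, at most $p'=p+2pj$ ports, width at most $w$, and depth at most $\rho-1$ from at most $2p'+j$ faces.*

*Proof.* The horizontal arcs and the ports together connect the graph, so the horizontal forest has at most $p+1$ components. Record these components along a face. By planarity, the resulting word has no subsequence $abab$ with $a\ne b$. Such a word on $p+1$ letters changes letter at most $2p$ times.

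Hence the set $Y$ of untied non-port arcs on the faces of $A$ has at most $2pj$ elements. The first factor of (6) bounds the number of choices for $Y$ and its pieces. Fix such a choice, and let $D$ be the set of the other non-port arcs on these faces.

Encode $y_D$ by the set of pairs $(e,\theta)$ with $y_e\ge\theta$, where $\theta$ runs through the possible values on $e$. Sauer's lemma [17] says that a family of subsets of an $N$-element set that shatters no $s$-element set has at most $(N+1)^s$ members.

Here the pairs in a shattered set belong to distinct arcs. If there were $jd$ of them, $d$ would lie on one face. A suitable subset and its complement would give two solutions whose differences alternate on these arcs, contradicting Lemma 2. Thus the second factor of (6) bounds the number of vectors $y_D$.

Now fix $y_D$ as well, and let $y^0$ be the tension of one solution in the resulting class. Contract a maximal forest of $D$, make the arcs of $Y$ ports, and lower each remaining staircase by $y^0_e$. Every solution $(x,y)$ in the class restricts to a solution $(x,y-y^0)$ of the new system. Distinct states remain distinct, because the pieces on $Y\cup D$ were fixed.

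The faces of $A$ are now bounded by loops and ports. The set $A'$ of their nodes therefore has at most $2p'+j$ elements. Contraction does not increase incidence distances, and every path from $A$ first enters $A'$. So the depth from $A'$ is at most $\max\{\rho-1,1\}=\rho-1$. Passing to the dual turns $A'$ into a set of faces. □

### 5.4. BOUNDING THE NUMBER OF TENSIONS

We now prove Theorem 3 by induction on $\rho$. The step uses a second induction, on the rank of an interval, in the spirit of Simon's factorization theorem [18]. "Polynomial" means polynomial in $m$ for fixed $p,j,w,\rho$.

If $\rho\le1$, there are at most $j$ faces, so the circulations form a space of dimension at most $j-1$. A state is determined by the position of $x$ relative to at most $2m$ hyperplanes. The number of positions is polynomial.

Let $\rho\ge2$. By Lemma 1 we may assume that the system is generic. Fix an ordering of $E$ of width at most $w$.

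*The system of an interval.* Let $W$ be an interval of the ordering. Submodularity gives $\lambda(W)\le2w$. Extend a maximal forest of $W$ to a spanning tree by a set $T'\subseteq E\setminus W$. Extend $T'$ to a maximal forest $T'\cup R'$ of $E\setminus W$. Then $|R'|=\lambda(W)$.

Contract $T'$, keep the arcs of $R'$ as ports, and delete the other arcs outside $W$. The resulting graph is connected and has the same cycles and cuts within $W$ as before. Its circulations and tensions therefore have the same restrictions to $W$ as those of the original graph.

We obtain a generic system $\Sigma_W$ with at most $p+2w$ ports. Every original state restricts to a state of $\Sigma_W$. Its width is at most $w$. Since nodes and faces have only been merged, its depth from at most $j$ faces is at most $\rho$.

*The rank of an interval.* For each original state $\sigma$, choose a spanning tree containing all horizontal arcs and no vertical arc. Define a symmetric $E\times E$ matrix $M_\sigma$ over $GF(2)$: an entry is 1 when one arc is outside the tree and the other is a tree arc of its fundamental cycle. The representation of the cycle matroid with respect to this tree gives

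$$\operatorname{rank}M_\sigma[U,E\setminus U]=\lambda(U).$$

Let $q_\sigma(W)$ be the rank of the submatrix whose rows precede $W$ and whose columns follow $W$. Empty intervals, at any position, are allowed. We always have $q_\sigma(W)\le w$.

Let $N_q$ be the maximum, over intervals $W$, of the number of distinct restrictions $\sigma|_W$ with $q_\sigma(W)\ge q$. Then $N_{w+1}=0$, and $N_0$ bounds the number of states. It suffices to bound $N_q$ by a polynomial in $m$ and $N_{q+1}$.

*Tied arcs have few values.* Fix $W$, and let $\mathcal F$ be the set of its restrictions with $q_\sigma(W)\ge q$. A horizontal arc has at most two possible tensions.

Suppose that $e$ is vertical and tied in the state $\sigma|_W$ of $\Sigma_W$. Its fundamental cycle $C$ then lies in $W$, and all other arcs of $C$ are horizontal. Let $f^-$ and $f^+$ be the first and last arcs of $C$ in the ordering.

If $f^+\ne e$, let $W^+$ be the interval strictly between $e$ and $f^+$. Row $e$ of $M_\sigma$ vanishes on all columns after $W$ and equals 1 in column $f^+$. Adjoining this row and column to the submatrix defining $q_\sigma(W)$ raises its rank. Consequently

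$$q_\sigma(W^+)\ge q+1.$$

By symmetry, the same holds for the interval $W^-$ strictly between $f^-$ and $e$, if $f^-\ne e$.

The arcs $f^\pm$, their pieces, and the restrictions of $\sigma$ to $W^\pm$ determine $C$ and the tensions on $C\setminus\{e\}$. They therefore determine $y_e$. Lemma 3 now applies to $\Sigma_W$ and $\mathcal F$ with

$$\nu=2+9m^2(N_{q+1}+1)^2.$$

It gives a number of classes polynomial in $m$ and $N_{q+1}$. Each class has polynomial size by the induction hypothesis for $\rho-1$. Taking $q=w,w-1,\dots,0$ proves Theorem 3. □

## 6. The Algorithm

We construct $Q$ by inner approximation, as in the polyhedral annexation method used in [21]. This is the polar form of outer approximation. Start with a list $\mathcal V$ containing the lexicographically smallest point of $Q$ and a corresponding flow.

*Step 1:* Compute inequalities $a^T\xi+a_0\eta\ge b$ that describe the sum of $\operatorname{conv}\mathcal V$ and the upward ray. Write any equation as two inequalities.

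*Step 2:* For each inequality, minimize $a^Tx_R+a_0c^Tx$ over $X$. Break ties lexicographically by $(x_R,c^Tx)$.

*Step 3:* If one of the resulting points violates its inequality, add it to $\mathcal V$, store its flow, and return to Step 1. Otherwise stop.

**THEOREM 4.** *Fix $p,w,d$, and consider networks that are $d$-outerplanar and have pathwidth at most $w$. The algorithm runs in polynomial time. Its list contains an optimal solution of* (**CF**) *for every concave $g$, so polynomially many evaluations of $g$ suffice. Problem* (**TL**) *is solvable in polynomial time.*

*Proof.* Every iteration but the last adds a new vertex of $Q$, and at termination the inequalities describe $Q$. The dimension is fixed and the vertices have polynomial encoding length. An iteration therefore takes time polynomial in the input length and $|\mathcal V|$. By Proposition 1, it remains to bound the number of vertices.

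Subtract a fixed feasible flow, so that flows become circulations. Subdivide each arc of $R$, keeping its cost and bounds on one half and making the other half a port. Give every non-port arc the staircase (4) defined by its shifted bounds and its cost.

Each vertex of $Q$ is the unique minimizer of some function $\eta+\theta^T\xi$. A strictly complementary optimal pair for

$$\min\{c^Tx+\theta^Tx_R:x\in X\}$$

gives a solution of the system. Its state specifies which bounds are tight throughout the optimal face, and so determines the vertex. Thus $Q$ has no more vertices than the system has states.

The depth from the outer face is at most $2d+1$. To bound the width, order the arcs by the first bag of a path decomposition that contains both ends. An initial segment and its complement then share only nodes of one bag. Allowing for the subdivisions, the width is at most $w+p$. Theorem 3 applies. □

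**THEOREM 5.** *Let $\mathcal G$ be a family of 3-connected planar graphs of bounded pathwidth. Consider networks that are minors of members of $\mathcal G$.*

*(i) If every bridge chain is such a minor, then* (**CF**), *with $g(\xi)=-\xi^2$, and* (**TL**) *are NP-hard for $p=1$.*

*(ii) Otherwise, the conclusions of Theorem 4 hold for every fixed $p$.*

*Proof.* Part (i) follows from Theorem 1 and Corollary 1. If $Z_k$ is excluded, Appendix A shows that all members of $\mathcal G$ are $(2k+3)$-outerplanar. Taking minors increases neither outerplanarity nor pathwidth. □

**REMARKS.** (i) The exponent obtained in Theorem 4 grows rapidly with $p,w,d$, and we make no claim of practical efficiency. The algorithm itself needs neither a drawing nor a path decomposition.

(ii) By Theorem 1, the bound on outerplanarity cannot be dropped unless P = NP. We do not know whether the bound on pathwidth can be dropped.

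## 7. Illustrative Example

Take $k=1$, $U_1=\{0,2\}$ and $\tau=2$. In place of the large numbers of Theorem 1, it suffices here to use $B_1=\{0,10\}$ and $B'_1=\{0,12\}$. Writing arcs as (capacity, unit cost), Proposition 2 gives:

| Gadget | Middle arc | Bundle $\alpha$ | Bundle $\beta$ | Set traced |
|---|---|---|---|---|
| $H$ | (4, 4) | (10, 10) | (4, 0), (2, 10), (8, 20) | {0, 4, 20, 24} |
| $H'$ | none | (12, 12) | (5, 0), (2, 12), (5, 24) | {0, 24} |

Here $D=24$. At the breakpoints and the ends of the feasible interval we obtain:

| $\xi$ | 1 | 4 | 8 | 10 | 12 | 14 | 20 | 24 |
|---|---|---|---|---|---|---|---|---|
| $\varphi_H$ | 4 | 16 | 80 | 120 | 160 | 220 | 400 | 576 |
| $\varphi_{H'}$ | 12 | 48 | 96 | 120 | 168 | 216 | 432 | 576 |
| $\Phi$ | 7 | 16 | 24 | 20 | 20 | 22 | 16 | 0 |

The function $\Phi$ is concave between consecutive columns, so its minimum is $0$. It is attained at the common traced point $\xi=24$, which corresponds to choosing $2\in U_1$.

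## Appendix A

We show that a 3-connected planar graph that is not $m$-outerplanar, with $m=2k+3$, has a $Z_k$ minor. The rerouting argument is of a standard kind; compare [16].

The outerplanar layers of a drawing supply disjoint nested cycles $C_1,\dots,C_m$. By Menger's theorem there are three disjoint paths from $C_1$ to $C_m$, meeting these two cycles only at their ends. Among plane minors with such cycles and paths, take one with the fewest edges and no isolated nodes.

Every edge lies on one of the cycles or one of the paths, but not on both. Every node lies on both a cycle and a path. Otherwise we could delete or contract an edge. No path edge has both ends on one cycle, since that cycle could be rerouted along it. Hence every path edge joins consecutive cycles.

Suppose that a path does not visit the cycles in increasing order. It then has consecutive nodes $a,v,b$ with $v\in C_i$ and $a,b\in C_{i+1}$. Choose such a triple, over all three paths, with $i$ maximal. Note that $i+1<m$.

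The edges $av,vb$ and an arc of $C_{i+1}$ bound a disc that lies between the two cycles and meets $C_i$ only in $v$. If this arc is a single edge, rerouting the path along it contradicts minimality. Otherwise the arc has an interior node. Its two path edges cannot enter the disc, so both lead to $C_{i+2}$. This contradicts the choice of $i$.

The minor is therefore the Cartesian product of a triangle and a path. Write its nodes as $(a,i)$, with $a$ taken modulo 3 and $0\le i\le2k+2$. For $0\le j\le k$, contract the disjoint connected sets

$$s_j=\{(j,2j),(j,2j+1),(j,2j+2)\},$$

$$t_j=\{(j+1,2j),(j+1,2j+1),(j+2,2j+1)\}.$$

Each of $s_j,t_j$ is adjacent to both $s_{j+1}$ and $t_{j+1}$, which gives $Z_k$.
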